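# Permuted linear hash functions: a reduction from general to i.i.d. quantum side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear hash functions are secure for privacy amplification when their input bits are first permuted publicly at random. Tsurumaru and Hayashi gave a sufficient condition, dual universality. We give a condition that is necessary and sufficient, up to sublinear leakage.

For every linear hash function on $n$ bits, consider the least conditional entropy of the output over all sources with min-entropy at least $hn$ against quantum side information. We show that it equals, up to $o(n)$, the least value over i.i.d. sources with conditional entropy at least $h$ per bit. The error term depends neither on the function nor on the finite dimension of the side information. We obtain no explicit rate for it. A dual statement holds for error correction.

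We also characterize strong security, meaning vanishing trace distance, when the dual code has linear minimum distance and is shortened at a growing but sublinear number of random positions. Such a family is strongly secure at every min-entropy rate above $h$ if and only if the underlying function leaks $o(n)$ bits uniformly on i.i.d. sources of entropy at least $h$.

## I. Introduction

Privacy amplification turns a partly secret string into a secret key. Against a quantum adversary, the standard tools are universal$_2$ hashing [2] and specially constructed extractors [5], [6]. Tsurumaru and Hayashi [1] asked how large the class of secure linear hash families is, since a larger class leaves more room for simple implementations. They enlarged the known class to the $\varepsilon$-almost dual universal$_2$ families (see also [3], [4]).

They also studied the *permuted code family*, obtained by permuting the coordinates of one code. If this family is almost dual universal$_2$, then the single code is a deterministic hash function that is secure against i.i.d. Pauli attacks. Their argument thus leads from a worst-case property of the family to the i.i.d. security of one function.

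In this paper we argue in the opposite direction, without dual universality. We prove that after a public random permutation, **no quantum attack on a linear hash function gains more than $o(n)$ bits over the best i.i.d. attack of the same entropy.** At the level of the leakage rate, this identifies the largest secure class among all permutation-invariant linear families. With a distance condition and a slight shortening, the same criterion characterizes strong security.

There are two obstacles. First, de Finetti theorems [2], [8] do not give such a statement. The adversary learns the permutation, so the source does not become symmetric. For instance, a source that is uniform on a random code remains one. Second, one cannot pass to classical side information. A classically secure linear hash family can fail against a quantum adversary [7], and even Mrs. Gerber's lemma fails with quantum side information [9].

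We therefore extract the i.i.d. attack from the given attack, and substitute it one bit at a time. The main tool is a decomposition of classical-quantum states with small conditional mutual information (Lemma 5). It splits such a state into boundedly many branches in which entropies can be computed as for a product state. Its constants do not depend on the dimension.

Section II states the reduction. Section III develops the decomposition, and Section IV proves the reduction. Section V applies it to error correction, and Section VI to strong security. Section VII compares the results with earlier work and gives secure families that dual universality cannot certify.

## II. Permuted hash families

### A. Notation and standard facts

All systems are finite-dimensional, $\log$ has base 2, and $h_2$ is the binary entropy. A *source* $(X,E)$ is a classical-quantum (cq) state $\rho=\sum_x|x\rangle\langle x|\otimes\rho_x$ with $X\in\mathbb F_2^n$. It has $H_{\min}(X|E)\ge k$ if $\rho\le2^{-k}\,1\otimes\sigma$ for some state $\sigma$. We write $d_1(X|E)=\|\rho_{XE}-\rho_{\rm mix}\otimes\rho_E\|_1$.

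A *letter* $W=(Z,B)$ is a one-bit source, and $H(W)=H(Z|B)$. The i.i.d. source $W^{\otimes n}$ is written $(Z^n,B^n)$. For independent letters $\mu=(Z,B)$ and $\nu=(Z',B')$, put $\mu\boxplus\nu=(Z+Z',BB')$. The letter $0$ has $Z=0$.

We use the following facts.

- **(F1)** Strong subadditivity holds, with its consequences such as data processing and concavity of conditional entropy. Pinching $E$ with $L$ projectors raises $H(X|E)$ by at most $\log L$.
- **(F2)** [10] If two $r$-bit sources have $\|\rho-\rho'\|_1\le\theta$, their conditional entropies differ by at most $\theta r+(1+\theta)\log(1+\theta)-\theta\log\theta$.
- **(F3)** [11, Theorem 9] For $\theta>0$ and $n\ge n(\theta)$, every $W^{\otimes n}$ is within trace norm $\theta$ of a source with min-entropy at least $nH(W)-c(\theta)\sqrt n$. The constants do not depend on $W$.
- **(F4)** [2] Universal$_2$ hashing to $b$ bits gives average $d_1$ at most $2^{(b-H_{\min})/2}$.
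- **(F5)** [12] For positive operators of trace at most 1, $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1\le2\|\sqrt\rho-\sqrt{\rho'}\|_2$.

### B. The reduction

Throughout, $\pi$ is an independent uniform permutation, and $\pi X=(X_{\pi(1)},\dots,X_{\pi(n)})$. A *mask* is a source $(Y,G)$ that is independent of everything else.

**Theorem 1.** For every $\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, $h\in[0,1]$ and $H_{\min}(X|E)\ge hn$. Then there is a random letter $W$, taking finitely many values and always satisfying $H(W)\ge h$, such that every mask satisfies
$$H(\pi X+Y|\pi EG)\ \ge\ \mathrm E_W\,H(Z^n+Y|B^nG)-\varepsilon n .$$

The proof is given in Section IV. We first note that the entropy of a letter can be adjusted at a proportional cost.

**Lemma 1.** If $H(W)\le h\le1$, there is a letter $W'$ with $H(W')=h$ such that, for every mask, replacing $W$ by $W'$ raises $H(Z^n+Y|B^nG)$ by at most $n(h-H(W))$.

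*Proof.* With probability $\theta$, replace $W$ by a uniform bit without side information, and record in $B$ whether this happened. Choose $\theta$ so that $\theta(1-H(W))=h-H(W)$. Put $S=Z^n+Y$ and change one position $i$ at a time. Only the chain rule term $H(S_i|S_{-i}B^nG)$ changes. It is at least $H(W)$, so it rises by at most $\theta(1-H(W))$. ∎

**Definition 1.** Let $\mathcal F=\{f_r\}$ be a random linear function on $\mathbb F_2^n$. A single function is allowed. Put
$$V_{\rm gen}(\mathcal F,h)=\inf_{H_{\min}(X|E)\ge hn}H(f_r(\pi X)|r\pi E),\qquad V_{\rm iid}(\mathcal F,h)=\inf_{H(W)\ge h}H(f_r(Z^n)|rB^n).$$

The *leakage* is the output length minus the conditional entropy of the output. We call $\mathcal F$ *permutation invariant* if the law of $\operatorname{Ker}f_r$ is invariant under permutations of the coordinates. In that case $\pi$ can be omitted from the definition.

**Theorem 2.** For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, all $h\in[0,1]$ and all linear $\mathcal F$,
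$$|V_{\rm gen}(\mathcal F,h)-V_{\rm iid}(\mathcal F,h)|\le\varepsilon n .$$

*Proof.* Take $G=r$ and $Y$ uniform on $\operatorname{Ker}f_r$. Every source then satisfies
$$H(X+Y|rE)=H(f_r(X)|rE)+\mathrm E\dim\operatorname{Ker}f_r .$$
So Theorem 1 gives $V_{\rm gen}\ge V_{\rm iid}-\varepsilon n$.

Conversely, let $H(W)\ge h$. By Lemma 1, at cost $\varepsilon n$ we may assume $H(W)\ge\min\{h+\varepsilon,1\}$. If $H(W)=1$, then $W^{\otimes n}$ has min-entropy $n$. Otherwise, by (F3), it is $\varepsilon$-close to a source of min-entropy at least $hn$. Apply (F2) and rescale $\varepsilon$. ∎

## III. Decomposition of classical-quantum states

### A. Revealing random bits

Revealing a few bits reduces correlations. The following argument is the standard one of [16], [17].

**Lemma 2.** Consider a bit $Y$, at least $v+N$ bits $X_c$, and a side system $E$. Choose $q$ uniformly in $\{0,\dots,v-1\}$, and let $P$ consist of $q$ random distinct indices and their bits. For further random distinct indices $c_1,\dots,c_N$,
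$$\mathrm E\,I(X_{c_N}:YX_{c_1}\cdots X_{c_{N-1}}|EP)\le N/v .$$

*Proof.* Let $a_q$ be the entropy of a random unrevealed bit given $E$ and $q$ revealed bits. Let $b_q$ be the same entropy given $Y$ as well. The quantity in question is the average of $a_q-b_{q+N-1}$. The chain rule gives $\sum_{q<v}(a_q-b_q)\le1$, and telescoping gives $\sum_{q<v}(b_q-b_{q+N-1})\le N-1$. ∎

### B. Words and moments

Let $\rho$ be a cq state on a finite alphabet, and let $\sigma=\sum_x\rho_x$. We restrict the side system to the support of $\sigma$. The state is *$\delta$-regular* if $\rho_x\ge\delta\sigma$ for all $x$.

Bits are *$\delta$-noisy* if each has been flipped with probability $\delta<1/2$, independently of everything else. Any $\ell$ such bits are $\delta^\ell$-regular. This remains true if other bits are added to the side system, or if the side system is measured.

**Definition 2.** For a regular state, put $u_x(t)=\rho_x^{it}\sigma^{-it}$. A *word* $w$ is a formal product of symbols $u_x(t)^{\pm1}$, and its *moment* is $m_\rho(w)=\operatorname{Tr}\sigma w$. Enumerate the words with rational times as $w_1,w_2,\dots$, and put
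$$d_M(\rho,\rho')=\sum_a2^{-a}|m_\rho(w_a)-m_{\rho'}(w_a)| .$$
The two side systems may be different.

This pseudometric is totally bounded. For $\delta$-regular states, $\|\ln\rho_x-\ln\sigma\|\le\ln(1/\delta)$. Hence words are Lipschitz in their times, uniformly in operator norm. The map $\Theta_s(A)=\sigma^{is}A\sigma^{-is}$ sends words to words, because
$$\Theta_s(u_x(t))=u_x(s)^{-1}u_x(s+t).\tag{1}$$

Moments average over mixtures whose label is in the side system. A word $w$ on a product alphabet has one *component* word for each factor. For a product state, its moment is the product of the moments of the components.

**Lemma 3.** Fix the alphabet, $\delta$, and a function $g$ on the alphabet. On $\delta$-regular states, $H(g(X)|E)$ is uniformly continuous with respect to $d_M$.

Next we consider sequences of states with a fixed $\delta$, and suppress the sequence index. For uniformly bounded operators, write $A\approx B$ if $\|(A-B)\sigma^{1/2}\|_2\to0$. This relation is preserved by $\Theta_s$ and by left multiplication with bounded operators. It is also preserved by right multiplication with words and their averages, since $\rho_x^{it}\sigma\rho_x^{-it}\le\sigma/\delta$.

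**Lemma 4.** Assume that all side systems below have invertible marginals.

(a) If $(X,TE)$ is $\delta$-regular and $I(X:T|E)\to0$, then the values of any word in $(X,TE)$ and in $(X,E)$ are $\approx$-equal with respect to $\rho_{TE}$.

(b) If $(XX',E)$ is $\delta$-regular and $I(X:X'|E)\to0$, then $u_{xx'}(t)\approx u_x(t)u_{x'}(t)$. Moreover, $ww'\approx w'w$ for all words $w$ of $X$ and $w'$ of $X'$.

(c) If $\rho,\rho'$ are $\delta$-regular on the same space and $\|\rho-\rho'\|_1\to0$, then the values of any word in $\rho$ and $\rho'$ are $\approx$-equal.

Lemmas 3 and 4 are proved in the appendices. Since Lemma 4 holds for all sequences, its errors are uniformly small when its hypotheses are. By Markov's inequality, it therefore also holds on average over a random index.

### C. Product branches

**Lemma 5.** Given $\varepsilon,\delta,\ell$, there are $L$ and $\eta>0$ with the following property. Let $X_1,\dots,X_r,Y$ be $\delta$-noisy bits with side system $E$, and let $j_1,\dots,j_r$ be a random ordering of the indices. Suppose that $\ell\le s\le r-1/\eta$ and
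$$\mathrm E\,I(X_{j_{s+2}}:YX_{j_1}\cdots X_{j_{s+1}}|E)\le\eta.\tag{2}$$
Then there is a projective measurement $\{Q_\lambda\}_{\lambda\le L}$ on $E$ satisfying (i) and (ii) below. It does not depend on the ordering, and it is block diagonal in any classical register of $E$.

(i) On average over the ordering, pinching by $\{Q_\lambda\}$ changes the state of $(Y,X_{j_1},\dots,X_{j_s},E)$ by at most $\varepsilon$ in trace norm.

(ii) Let $p_\lambda$ be the probability of the outcome $\lambda$. In the state after this outcome, put
$$\nu_\lambda=(Y,E),\qquad\mu_\lambda=(X_{j_1},Ej_1),\qquad\tau_\lambda=(YX_{j_1}\cdots X_{j_\ell},\,Ej_1\cdots j_\ell).$$
Then $\sum_\lambda p_\lambda\, d_M(\tau_\lambda,\nu_\lambda\otimes\mu_\lambda^{\otimes\ell})\le\varepsilon$.

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $L\to\infty$. Put $T=(Y,X_{j_1},\dots,X_{j_s})$ and $\sigma=\rho_E$. For a one-bit word $w$, let $w_j$ be its value in $(X_j,E)$, and let $\bar w=r^{-1}\sum_jw_j$.

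*Step 1: averaged words almost commute with the state.* Let $A$ be the real or imaginary part of $\bar w$. We claim that
$$\mathrm E\,\|[A,\rho_{TE}^{1/2}]\|_2\to0.\tag{3}$$

Define $A'$ like $A$, but use the words of $(X_j,TE)$ and average only over the $r-s$ indices outside $T$. For such indices $j\ne j'$, (2) bounds both $I(X_j:T|E)$ and $I(X_j:X_{j'}|TE)$ on average. The mean of $r-s$ sampled unit vectors differs from the population mean by at most $(r-s)^{-1/2}$ in root mean square. With Lemma 4(a), this gives $A\approx A'$ with respect to $\rho_{TE}$. Both operators are Hermitian, so it suffices to prove (3) for $A'$.

Let $\Theta_t$ refer to $\rho_{TE}$, whose eigenvalues we denote by $y_a$. By (1) and Lemma 4(b), $[\Theta_t(A'),A']\approx0$. Let the measure $\Lambda$ put mass $y_a|A'_{ab}|^2$ at $\ln(y_a/y_b)$. For each $t$,
$$2i\int\sin(tx)\,d\Lambda=\operatorname{Tr}\rho_{TE}[\Theta_t(A'),A']\to0 .$$
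Since $\Theta_t(A')$ is Lipschitz in $t$, we have $\int x^2d\Lambda\le\|[\ln\rho_{TE},A']\|^2=O(1)$. Using $|\sin z-z|\le z^2$ and taking $t$ small, we get $\int x\,d\Lambda\to0$. Now (3) follows from
$$\int x\,d\Lambda=\frac12\sum_{a,b}(y_a-y_b)\ln\frac{y_a}{y_b}\,|A'_{ab}|^2\ \ge\ 2\sum_{a,b}(\sqrt{y_a}-\sqrt{y_b})^2|A'_{ab}|^2 .$$

*Step 2: the measurement.* Finitely many words $w$ account for $d_M$ in (ii) up to $\varepsilon/2$. Write their components as $w^0,\dots,w^\ell$. Let $A=(A_1,\dots,A_M)$ list the real and imaginary parts of all the $\bar w^i$ with $i\ge1$. These are Hermitian contractions, and they commute up to $\approx$ by Lemma 4(b).

Pass to a subsequence on which $\operatorname{Tr}\sigma\,p(A)$ converges for every noncommutative polynomial $p$. The limit functional is positive and vanishes on the commutator ideal. By the GNS construction and the spectral theorem, it is integration against a probability measure $\Omega$ on $[-1,1]^M$.

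Partition this cube into $L_0$ cells of diameter at most $\zeta$, and pick a point $c_\lambda$ in each. Choose a real polynomial $P$ that is within $1/4$ of the cell number outside a set of $\Omega$-measure $\zeta$. After adding a small constant, the law of $P$ has no atom at a half-integer.

Let $\hat A$ be the Hermitian part of $P(A)$, with any ordering of factors. Let $Q_\lambda$ be its spectral projector for $(\lambda-\frac12,\lambda+\frac12]$, with the first and last intervals extended to infinity. Let $1_\lambda$ be the indicator that $P$ lies in this interval.

The spectral laws of $\hat A$ in $\sigma$ converge weakly, and the endpoints are not atoms of the limit. Hence a real polynomial $q_\lambda$ can make both
$$\limsup\|(Q_\lambda-q_\lambda(\hat A))\sigma^{1/2}\|_2\quad\text{and}\quad\|1_\lambda-q_\lambda(P)\|_{L^2(\Omega)}$$
arbitrarily small. Property (3) passes to polynomials in $A$, and so to $Q_\lambda$. Pinching changes $\rho_{TE}$ by at most $2\sum_\lambda\|[Q_\lambda,\rho_{TE}^{1/2}]\|_2$. Thus the quantity in (i) tends to zero.

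For a polynomial $p$ and a contraction $C$, we also have
$$\limsup\sum_\lambda\big|\operatorname{Tr}\sigma Q_\lambda\,(p(A)-p(c_\lambda))\,C\big|\le\Big(\int\sum_\lambda1_\lambda|p-p(c_\lambda)|^2d\Omega\Big)^{1/2}=O(\sqrt\zeta).\tag{4}$$
Indeed, by Cauchy–Schwarz, the sum is at most $\|\sum_\lambda e_\lambda(p(A)-p(c_\lambda))^\dagger Q_\lambda\sigma^{1/2}\|_2$ for suitable phases $e_\lambda$. The limit of this norm is found by replacing $Q_\lambda$ with $q_\lambda(\hat A)$. The constant in (4) depends only on $p$ and $M$.

*Step 3: the moments.* Words of the pinched state are direct sums of words of the branches. Lemma 4(c) replaces them by words of the original state, and repeated use of Lemma 4(b) factors these. Averaging over the indices, which are independent up to an error $O(\ell^2/r)$, gives
$$p_\lambda m_{\tau_\lambda}(w)=\operatorname{Tr}\sigma Q_\lambda\,\bar w^1\cdots\bar w^\ell\,w^0_Y+o(1),$$
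where $w_Y^0$ is evaluated in $(Y,E)$. In the same way,
$$p_\lambda m_{\mu_\lambda}(w^i)=\operatorname{Tr}\sigma Q_\lambda\bar w^i+o(1),\qquad p_\lambda m_{\nu_\lambda}(w^0)=\operatorname{Tr}\sigma Q_\lambda w_Y^0+o(1).$$
By (4), the averaged words may be replaced by their values at $c_\lambda$. Therefore
$$\sum_\lambda p_\lambda\Big|m_{\tau_\lambda}(w)-m_{\nu_\lambda}(w^0)\prod_{i=1}^{\ell}m_{\mu_\lambda}(w^i)\Big|\le O(\sqrt\zeta)+o(1).$$
For small fixed $\zeta$, both (i) and (ii) eventually hold, with $L_0\le L$. This is a contradiction. ∎

## IV. Proof of the reduction

### A. Replacing one block

For a source $\rho$ on $t$ bits, put $\kappa(\rho)=-\log(\|\rho\|\dim E)$, where $\|\cdot\|$ is the operator norm. Note that $\kappa(\rho)\le t$.

**Lemma 6.** For every $\varepsilon>0$ there is $R$ with the following property. For every source $\rho=(X,E)$ on $t\ge R$ bits, there are an integer $r\in[\varepsilon^{-2},R]$ and a finitely supported random pair $(W,\rho')$, consisting of a letter and a source $\rho'=(X',E)$ on $t-r$ bits, such that:

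(a) $\mathrm E\,[\kappa(\rho)-\kappa(\rho')-rH(W)]_+\le\varepsilon r$.

(b) Every mask $Y=(Y',Y'')\in\mathbb F_2^{t-r}\times\mathbb F_2^r$ satisfies
$$H(\pi X+Y|\pi EG)\ge\mathrm E\,H(\pi'X'+Y',\,Z^r+Y''\,|\,\pi'EB^rG)-\varepsilon r,$$
where $\pi'$ is a uniform permutation of $t-r$ positions.

*Proof.* It suffices to obtain errors $O(\sqrt\varepsilon)r$ with an absolute constant. Assume that $1/\varepsilon\ge10$ is an integer. We choose constants in the following order.

1. Choose $\delta$ with $h_2(\delta)\le\varepsilon$.
2. By Lemma 3 and total boundedness, choose a finite set $\mathcal N$ of $\delta$-regular letters with this property: each $\delta$-regular $\nu$ has some $\nu'\in\mathcal N$ with $|H(\mu\boxplus\nu)-H(\mu\boxplus\nu')|\le\varepsilon$ for all $\delta$-regular $\mu$. Then add the letter $0$ to $\mathcal N$.
3. By (F2)–(F4), choose $\ell$ such that every letter $U$ has a map $g:\mathbb F_2^\ell\to\mathbb F_2^b$ with $\ell(H(U)-\varepsilon)\le b\le\ell H(U)$ and leakage at most $\varepsilon\ell/|\mathcal N|$ on $U^{\otimes\ell}$.
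4. Choose $\varepsilon_1$ small in terms of these data. Let $L,\eta$ be given by Lemma 5 for $(\varepsilon_1,\delta,\ell)$. Decrease $\eta$ so that $\eta\le\varepsilon_1$ and so that it also serves for $(\varepsilon_1,\delta,1)$.
5. Choose a multiple $v_0$ of $\ell$ that is large in terms of all these data.

*Step 1: choice of the block.* The function $e(i)=H(X_{\pi(i)}|X_{\pi(1)}\cdots X_{\pi(i-1)}E\pi)$ is nonincreasing, with values in $[0,1]$. Put $R=v_0\varepsilon^{-\lceil1/(\varepsilon\eta)\rceil}$. By the pigeonhole principle, some $v=v_0\varepsilon^{-a}$ and $r=v/\varepsilon\le R$ satisfy
$$e(t-r+1)-e(t-v+1)\le\varepsilon\eta .$$

Put $j_i=\pi(t-r+i)$, $J=\{j_1,\dots,j_r\}$ and $F=(X_{J^c},E)$. Except with probability $\varepsilon$ over $J$, the average over the ordering of $J$ satisfies
$$\mathrm E\,I(X_{j_{r-v+1}}:X_{j_1}\cdots X_{j_{r-v}}|F)\le\eta.\tag{5}$$
For an exceptional $J$, take $W=0$ and $\rho'=\rho_F$. This loses at most $r$ in (a) and (b). From now on, fix a $J$ satisfying (5).

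*Step 2: choice of the letter.* Add $\delta$-noise to $X_J$. This preserves (5) and does not increase $\|\rho\|$. Apply Lemma 5 to $(X_J,F)$, with $s=r-v-1$ and an independent uniform bit in the role of $Y$. Let $Q_\lambda$ be the resulting projectors, and put $W_\lambda=\mu_\lambda$. These do not depend on the mask.

For $\nu\in\mathcal N$, let $g_{\lambda\nu}$ and $b_{\lambda\nu}$ be the map and length chosen for $W_\lambda\boxplus\nu$. Let $\mathbf c$ be a random $\ell$-tuple of distinct indices in $J$. For a side system $D$ in branch $\lambda$, define
$$\Delta(D)=\sum_{\nu\in\mathcal N}\Big[b_{\lambda\nu}-H\big(g_{\lambda\nu}(X_{\mathbf c}+Z_\nu^\ell)\,\big|\,DB_\nu^\ell\mathbf c\big)\Big],$$
where $(Z_\nu^\ell,B_\nu^\ell)$ is an independent copy of $\nu^{\otimes\ell}$. Every summand is nonnegative. Only finitely many maps $g$ occur. So for small $\varepsilon_1$, Lemma 5(ii) and Lemma 3 give
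$$\mathrm E_\lambda\Delta(F)\le2\varepsilon\ell.\tag{6}$$

Now let $T$ be a random tuple of at most $s-\ell$ indices, and draw $\mathbf c$ disjoint from it. By (5) and the chain rule, $\mathrm E\,I(X_{\mathbf c}:X_T|F)\le\ell\eta$. By Lemma 5(i) and (F2), pinching changes this average by an amount that vanishes with $\varepsilon_1$, independently of $r$. Revealing $X_T$ raises each summand of $\Delta$ by at most this conditional mutual information. Hence
$$\mathrm E_\lambda\Delta(FX_TT)\le3\varepsilon\ell.\tag{7}$$

*Step 3: replacing one bit at a time.* Add $\delta$-noise to $Y''$, and call the resulting bits $Y_1,\dots,Y_r$. In branch $\lambda$, let $(Z_i,B_i)$ be independent copies of $W_\lambda$. Put
$$K=(E,G,\pi',\pi'X_{J^c}+Y'),\qquad S_i=X_{j_i}+Y_i,\qquad\tilde S_i=Z_i+Y_i,\qquad r'=r-4v .$$
Let $P$ consist of the last $q$ indices of the ordering and their bits, with $q$ uniform in $\{0,\dots,v-1\}$. For $0\le i\le r'$, define
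$$\Phi_i=H(S_1\cdots S_i\,\tilde S_{i+1}\cdots\tilde S_{r'}\,|\,KP\,j_1\cdots j_i\,B_{i+1}\cdots B_{r'}).$$
Let $D_i$ consist of $K$, $P$, the pairs $(j_a,S_a)$ for $a<i$, and the pairs $(\tilde S_a,B_a)$ for $i<a\le r'$. The chain rule gives
$$\Phi_i-\Phi_{i-1}=H(X_{j_i}+Y_i|D_ij_i)-H(Z_i+Y_i|D_iB_i).\tag{8}$$

Condition on the indices recorded in $D_i$, and call the other indices of $J$ *free*. There are at least $3v$ of them, and $j_i$ is uniform among them. The free bits and $Y_i$ are $\delta$-noisy given $D_i$. By Lemma 2, they satisfy (2) with $s=1$, except with probability $3/(v\eta)\le\varepsilon$.

Apply Lemma 5 with $\ell=s=1$ to measure $D_i$. In the exceptional cases use the trivial measurement. Write $\omega$ for the outcome and $\mu_\omega,\nu_\omega$ for the resulting letters. By both parts of Lemma 5, together with (F2) and Lemma 3,
$$\mathrm E\,H(X_{j_i}+Y_i|D_ij_i)\ge\mathrm E\,H(\mu_\omega\boxplus\nu_\omega)-2\varepsilon.\tag{9}$$

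Let $T$ list the non-free indices. The pair $(D_i,\omega)$ is obtained from $(F,X_T,T)$ by a quantum operation. So (7) gives $\mathrm E\,\Delta_\omega\le3\varepsilon\ell$, where $\Delta_\omega$ is $\Delta(D_i)$ after the outcome $\omega$, with $\mathbf c$ drawn from the free indices.

By subadditivity, the entropy in the summand of $\Delta_\omega$ indexed by $\nu$ is at most $\ell H(\mu_\omega\boxplus\nu)$. Thus, for all $\nu\in\mathcal N$ simultaneously,
$$H(\mu_\omega\boxplus\nu)\ge H(W_\lambda\boxplus\nu)-\varepsilon-\Delta_\omega/\ell .$$
Choose $\nu$ to approximate $\nu_\omega$, average, and use data processing. This gives
$$\mathrm E\,H(\mu_\omega\boxplus\nu_\omega)\ge\mathrm E\,H(W_\lambda\boxplus\nu_\omega)-6\varepsilon\ge\mathrm E\,H(Z_i+Y_i|D_iB_i)-6\varepsilon .$$
Combining this with (8) and (9), and summing over $i$, we obtain
$$\mathrm E_\lambda\Phi_{r'}\ge\mathrm E_\lambda\Phi_0-8\varepsilon r.\tag{10}$$

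*Step 4: proof of (b).* Given $J$, the left side of (b) is
$$H(\pi'X_{J^c}+Y'|\pi'EG)+H\big((X_{j_i})_{i\le r}+Y''\,\big|\,Kj_1\cdots j_r\big).\tag{11}$$
Consider the second term. Adding the two noises costs at most $2\varepsilon r$. Keep only the first $r'$ sums, and pinch $F$. By Lemma 5(i), (F2) and concavity, the term is at least $\mathrm E_\lambda\Phi_{r'}-O(\varepsilon)r$.

Now apply (10). In $\Phi_0$, removing $P$ and restoring the last $4v$ positions costs at most $5v=5\varepsilon r$. Removing the noise from $Y''$ only lowers the entropy. So the second term of (11) is at least
$$\mathrm E_\lambda H(Z^r+Y''|KB^r)-O(\varepsilon)r,\tag{12}$$
evaluated with $F$ in the state $Q_\lambda\rho_FQ_\lambda/p_\lambda$.

The first term of (11) involves $t-r$ bits, so it needs an exact decomposition. Put $\rho_F^\lambda=\rho_F^{1/2}Q_\lambda\rho_F^{1/2}$. These are cq operators that sum to $\rho_F$. Each has the same nonzero spectrum as $Q_\lambda\rho_FQ_\lambda$.

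If $\tilde\rho_F$ is the pinched state, then $Q_\lambda\rho_FQ_\lambda=\tilde\rho_F^{1/2}Q_\lambda\tilde\rho_F^{1/2}$. Cauchy–Schwarz and (F5) therefore give
$$\sum_\lambda\|\rho^\lambda_F-Q_\lambda\rho_FQ_\lambda\|_1\le2\|\rho_F^{1/2}-\tilde\rho_F^{1/2}\|_2\le2\sqrt{\varepsilon_1}.$$
By (F2), the bound (12) also holds for the states $\rho_F^\lambda/p_\lambda$. Concavity bounds the first term of (11) from below by its average over these states.

Finally, put $\theta_\lambda=H(W_\lambda)+\sqrt\varepsilon$. Split $\rho_F^\lambda$ spectrally into a *high* part, with eigenvalues above $2^{\theta_\lambda r}\|\rho\|$, and the remaining *low* part. Select one of the at most $2L$ parts with probability equal to its trace. Let $\rho'$ be its normalization, and let $W=W_\lambda$. By concavity, this further splitting preserves (b).

*Step 5: proof of (a).* Let $\Pi$ be the high spectral projector of $Q_\lambda\rho_FQ_\lambda$, and let $\beta_\lambda$ be its probability in branch $\lambda$. We have
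$$\Pi\rho_{X_JF}\Pi\le\|\rho\|\,1\otimes\Pi\le2^{-\theta_\lambda r}\,1\otimes\Pi\rho_F\Pi .$$
So $H(X_J|F)\ge\theta_\lambda r$ after the outcome $\Pi$.

Split $J$ into $r/\ell$ random public tuples, and let $\Gamma$ list the values of $g_{\lambda0}$ on them. It has at most $rH(W_\lambda)$ bits. In branch $\lambda$, subadditivity gives
$$H(X_J|\Gamma F)\le r(\varepsilon+\Delta(F)/\ell).$$
Measuring $\{\Pi,1-\Pi\}$ raises this entropy by at most 1. After the outcome $\Pi$ it is at least $\sqrt\varepsilon r$, and after the other outcome it is nonnegative. With (6), this gives $\mathrm E\beta_\lambda\le4\sqrt\varepsilon$.

A low part of trace $p$ has $\kappa(\rho')\ge\kappa(\rho)-\theta_\lambda r-\log(1/p)$. A high part has $\kappa(\rho')\ge\kappa(\rho)-r-\log(1/p)$, because $\|\rho_F\|\le2^r\|\rho\|$. Since $\mathrm E\log(1/p)\le\log(2L)\le\varepsilon r$, (a) follows. ∎

### B. Proof of Theorem 1

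We first pass from $H_{\min}$ to $\kappa$. Let $\rho\le2^{-hn}1\otimes\sigma$. Let $\Pi_a$ be the spectral projector of $\sigma$ for $(2^{-a-1},2^{-a}]$, and put $s_a=\operatorname{Tr}\sigma\Pi_a$. Since $\rho_x=\sigma^{1/2}C_x\sigma^{1/2}$ with $\|C_x\|\le1$,
$$\|\Pi_a\rho_x\Pi_{a+d}\|_1\le2s_a2^{-d/2}\qquad(d>0).$$
Hence pinching by $a\bmod4n$ and pinching by $a$ give states at distance at most $8\cdot2^{-n}$. By (F1) and (F2), measuring $a$ raises $H(\pi X+Y|\pi EG)$ by only $O(\log n)$.

If the outcome $a$ has probability $p_a$, the resulting source on the range of $\Pi_a$ has $\kappa\ge hn-\log(2s_a/p_a)$. Thus $\mathrm E[hn-\kappa]_+\le2$.

Apply Lemma 6 repeatedly. After each application, add $B^r$ and $Z^r+Y''$ to the side system of the remaining mask. When fewer than $R$ bits remain, replace them by the letter $0$, which does not raise the entropy. We obtain a random list of $n$ letters, in runs $W_a$ of lengths $r_a$, with
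$$\mathrm E\Big[hn-\sum_ar_aH(W_a)\Big]_+\le\varepsilon n+R+2.\tag{13}$$
For every mask, $H(\pi X+Y|\pi EG)$ is at least the expected entropy obtained from this list, minus $\varepsilon n+O(\log n)$.

Permuting the mask publicly at random does not change $H(\pi X+Y|\pi EG)$. So we may arrange the list in public random order. Let $W$ be the letter that chooses $a$ with probability $r_a/n$, announces it, and runs $W_a$. The labels of $W^{\otimes n}$ can be coupled to those of the shuffled list so that, on average, at most $\sum_a\sqrt{r_a}\le\varepsilon n+\sqrt R$ positions differ. Changing one letter changes the entropy by at most 1.

If $H(W)<h$, raise it to $h$ by Lemma 1. The expected cost is bounded by (13). The total error is $3\varepsilon n+O(R+\log n)$, and rescaling $\varepsilon$ completes the proof. ∎

## V. Application to error correcting codes

The duality between privacy amplification and error correction [18] turns Theorem 2 into a statement about decoding with quantum side information. Here $H_{\max}$ is the conditional max-entropy [11].

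**Corollary 1.** Let $n\ge n_0(\varepsilon)$ and $h\in[0,1]$. For every linear $f$ and every source with $H_{\max}(X|E)\le hn$,
$$H(X|f(\pi X)\,\pi E)\le\sup_{H(W)\le h}H(Z^n|f(Z^n)B^n)+\varepsilon n .$$

*Proof.* Let $|\varphi_x\rangle_{ER}$ purify $\rho_x$, and put $|\varphi\rangle=\sum_x|x\rangle_A|\varphi_x\rangle$. Define the dual source $(\hat X,\hat E)$ as follows. The string $\hat X$ is uniform, and $\hat E=AR$ is in the state $\varphi_{AR}$ with the phase flips $\hat X$ applied to $A$. The uncertainty relation [19] gives $H_{\min}(\hat X|\hat E)\ge n-H_{\max}(X|E)$.

For a code $C$, averaging over the phase flips in $C^\perp$ measures $X\bmod C$. By purity, the resulting state of $AR$ has entropy $H(X\bmod C,E)$. Hence
$$H(X|X\bmod C,E)+H(\hat X\bmod C^\perp|\hat E)=\dim C.\tag{14}$$

Take $C=\operatorname{Ker}f$. Apply (14) to its permuted codes, and apply Theorem 2 to the dual source. The left side of the corollary is then at most
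$$\dim C-\inf_{H(W)\ge1-h}H(Z^n\bmod C^\perp|B^n)+\varepsilon n .$$
The dual of $W^{\otimes n}$ is $\hat W^{\otimes n}$. For this source, (14) with the codes $\mathbb F_2^n$ and $C^\perp$ gives $H(\hat W)=1-H(W)$ and
$$\dim C-H(Z^n\bmod C^\perp|B^n)=H(\hat Z^n|f(\hat Z^n)\hat B^n).$$
This proves the claim. ∎

## VI. Strong security

Sublinear leakage alone does not give vanishing trace distance. If $C^\perp$ contains the all-one vector, for example, the parity of $X$ is a key bit for every $\pi$. We remove this obstacle by shortening $C^\perp$ at a few random positions.

**Theorem 3.** Fix $h\in[0,1)$ and $\delta_0>0$. Let $f_n:\mathbb F_2^n\to\mathbb F_2^{m_n}$ be surjective and linear with kernel $C_n$, and suppose that $C_n^\perp$ has minimum distance at least $\delta_0n$. Let $A$ be a public uniformly random set of $a_n$ positions, where $a_n\to\infty$ and $a_n=o(n)$. Define the key
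$$K=\pi X\bmod(C_n+\mathbb F_2^A),$$
which has at least $m_n-a_n$ bits. Then the following are equivalent.

1. $m_n-V_{\rm iid}(f_n,h)=o(n)$.
2. For every $\gamma>0$, $\mathrm E_{\pi,A}\,d_1(K|E)\to0$ uniformly over all sources with $H_{\min}(X|E)\ge(h+\gamma)n$.

*Proof.* Assume 2. By (F2) and Theorem 2, $V_{\rm iid}(f_n,h+\gamma)\ge m_n-o(n)$ for every small $\gamma$. Lemma 1 then gives 1.

Assume 1. Since $V_{\rm iid}(f_n,h)\le hn$, we have $m_n\le hn+o(n)$. Enlarging $A$ does not increase $d_1$. So it suffices to take $|A|=2v$ and let first $n$, then $v$, tend to infinity.

Let $Y$ be uniform on $C_n$, and put $S=\pi X+Y$. Choose a random position $i\notin A$, and put $j=\pi(i)$. We give the adversary two further pieces of information:

- $P_1$ consists of $q_1$ independent uniform indices and their bits of $X$, where $q_1$ is uniform in $\{0,\dots,\lfloor\gamma n/2\rfloor-1\}$.
- $P_2$ consists of $q_2$ random distinct indices from $\pi(A)$ and their bits, where $q_2$ is uniform in $\{0,\dots,v-1\}$.

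Let $D$ consist of $E,P_1,P_2,A,i$ and the restrictions of $\pi$ and $S$ to the positions outside $A\cup\{i\}$. Call an index *free* if it is in $\pi(A\cup\{i\})$ but not in $P_2$. Given $D$, the index $j$ is uniform among the free indices. Fix $N\le v$, choose distinct random free indices $j_1,\dots,j_N$, and put $U_b=X_{j_1}+\dots+X_{j_b}$. We need three estimates.

*First, $I(X_j:S_i|Dj)=o(1)$.* Revealing up to $\gamma n/2$ bits, chosen independently of $\pi$, leaves min-entropy at least $hn$. By Theorem 2 and condition 1, the leakage of $f_n(\pi X)$ is then still $o(n)$, and $P_2$ adds at most $v$. Apply the chain rule over $q_1$. For a uniform index $c$, it gives $I(X_c:S|EP_1P_2\pi Ac)=o(1)$. Since $j$ is uniform on $n-2v$ indices, the estimate follows.

*Second, the total correlation of $Y_i,X_{j_1},\dots,X_{j_N}$ given $D$ is at most $N^2/v$ on average.* Here total correlation is the sum of the conditional entropies minus the joint conditional entropy. The bound follows from Lemma 2 and the chain rule.

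*Third, $H(U_N|Dj_1\cdots j_N)\ge1-\xi_N-o(1)$, where $\xi_N\to0$ depends only on $N$ and $\gamma$.* Give the adversary $(E,P_1,P_2,\pi,S)$. The string $S$ reveals only the $m_n$ bits $f_n(\pi X)$, so $X$ keeps min-entropy at least $\gamma n/3$. After averaging over $A$ and $i$, the indices $j_1,\dots,j_N$ are independent and uniform up to an error $o(1)$.

We now argue as in [20]. Let $\rho_x$ be the conditional operators of this source and $\sigma$ their sum. Let $(X,X')$ have the law $\operatorname{Tr}\rho_x\sigma^{-1/2}\rho_{x'}\sigma^{-1/2}$. As $X'$ is a measurement outcome, $\Pr[X+X'=z]\le2^{-\gamma n/3}$ for every $z$. Put $M=\sum_x(-1)^{U_N(x)}\rho_x$, and choose $0<c<1/2$ with $h_2(c)<\gamma/3$. By Hölder's inequality,
$$\mathrm E\|M\|_1^2\le\mathrm E\operatorname{Tr}(\sigma^{-1/4}M\sigma^{-1/4})^2=\mathrm E\Big(1-\frac{2|X+X'|}n\Big)^N+o(1)\le(1-2c)^N+o(1),$$
where $|\cdot|$ is the Hamming weight. The conditional entropy of $U_N$ is at least its min-entropy, $1-\log(1+\|M\|_1)$. This proves the third estimate.

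We combine the estimates by the Kaimanovich–Vershik argument [21], suppressing the conditioning on $D$ and the indices. Strong subadditivity gives
$$H(U_{b-1},X_{j_b},Y_i)+H(Y_i+U_b)\le H(U_{b-1},Y_i+X_{j_b})+H(X_{j_b},Y_i+U_{b-1}).$$
Therefore
$$H(Y_i+U_b)-H(Y_i+U_{b-1})\le I(X_{j_b}:Y_i+X_{j_b})+I(U_{b-1}:X_{j_b}Y_i)\le o(1)+N^2/v .$$
Also $H(Y_i+U_N)\ge H(U_N)-N^2/v$. Summing over $2\le b\le N$ gives
$$H(S_i|S_{A^c\setminus\{i\}}E\pi Ai)\ge H(S_i|Dj)\ge1-\xi_N-N^3/v-o(1).\tag{15}$$
The right side tends to 1 when $n$, then $v$, and then $N$ tend to infinity.

It remains to use the distance. Fix $\pi$ and $A$. Let $\tau=\sum_s|s\rangle\langle s|\otimes\tau_s$ be the state of $(S_{A^c},E)$, and let $\tau^{(i)}$ be this state with bit $i$ flipped. The quantity $1-H(S_i|S_{A^c\setminus\{i\}}E)$ is the relative entropy of $\tau$ with respect to $(\tau+\tau^{(i)})/2$. By (15), Pinsker's inequality and (F5), $\|\sqrt\tau-\sqrt{\tau^{(i)}}\|_2^2\to0$ on average.

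The function $s\mapsto\sqrt{\tau_s}$ is invariant under the restriction of $C_n$ to $A^c$. Its nonzero Fourier frequencies therefore lie in $C_n^\perp$ and have weight at least $\delta_0n$. If $M_0$ is its mean, Parseval's identity gives
$$\sum_s\|\sqrt{\tau_s}-M_0\|_2^2\le\frac1{4\delta_0}\,\mathrm E_i\|\sqrt\tau-\sqrt{\tau^{(i)}}\|_2^2 .$$
By (F5), $\tau$ approaches $1\otimes M_0^2$ in trace norm on average. Hence $\mathrm E\,d_1(S_{A^c}|E)\to0$. Since $S_{A^c}$ is a uniformly random representative of the coset $K$, we have $d_1(S_{A^c}|E)=d_1(K|E)$. ∎

## VII. Relation with existing results

### A. Comparison with earlier work

Shulman and Feder [22] and Tsurumaru and Hayashi [1] analyze permuted codes through their weight distributions. Leftover hashing bounds, including the recent sharpening in [23], assume a form of universality. Short-seed quantum-proof extractors [5], [6] use the structure of a particular construction. These results give sufficient conditions, with explicit error bounds and, in several cases, much shorter seeds than a permutation. Theorem 2 instead applies to every linear function and is an equivalence. To our knowledge, no such characterization was known for quantum side information.

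De Finetti and postselection methods [2], [8] use permutation symmetry and a bounded local dimension. They do not preserve a min-entropy assumption; the related limitation for randomness extraction is discussed in [24]. Entropy accumulation [25] assumes a sequential process and bounds the entropy before hashing. We assume only a min-entropy bound.

For classical channels with memory, Ordentlich and Shayevitz [26] extend Mrs. Gerber's lemma. Pfister, Kashyap, Chamberland and Reeves [27] show that Reed–Muller codes achieve the symmetric capacity of a class of finite-state channels.

Our bit-by-bit replacement follows the interpolation method of statistical physics [28], with the revealing technique of [16], [17]. States with zero conditional mutual information have an exact product decomposition [29], but that theorem is not robust in general [30]. Lemma 5 asks only that the moments factor, which suffices by Lemma 3. Lemma 4(a) is an approximate form of Petz's sufficiency criterion [13]. Its proof uses the resolvent method of Carlen and Vershynina [14] and Gao and Wilde [15].

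### B. I.i.d. security vs. dual universality

The class in Theorem 3 contains families that are far from dual universal. Fix $0<h<1$ and a small $\beta>0$. Divide the input into blocks of length $b=\lfloor\sqrt{\log n}\rfloor$. Apply all $\lfloor(h-\beta)b\rfloor\times b$ binary matrices to the blocks, each equally often, discarding $o(n)$ bits. By (F2)–(F4), this map leaks $o(n)$ bits uniformly over letters with $H(W)\ge h$.

A random subspace of its row space with codimension $\lceil\beta n\rceil$ has minimum distance at least $\delta_0n$ with high probability, provided $h_2(\delta_0)<\beta$ and $\delta_0<1/2$. Fix such a subspace as $C_n^\perp$. Passing to it does not increase the leakage. Theorem 3 gives strong security with key rate $h-2\beta$ at every min-entropy rate above $h$.

By counting dimensions, $C_n^\perp$ contains a nonzero word supported on the first $\alpha n+o(n)$ positions, where $\alpha=\beta/(h-\beta)$. This word lies in the permuted and shortened dual code with probability at least $2^{-nh_2(\alpha)-o(n)}$. So the family is $\varepsilon$-almost dual universal$_2$ only for $\varepsilon\ge2^{n-m_n-nh_2(\alpha)-o(n)}$.

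The resulting bound $\sqrt\varepsilon\,2^{(m_n-H_{\min})/2}$ on $d_1$ [1], [4] is trivial below min-entropy rate $1-h_2(\alpha)$. As $\beta\to0$, that threshold tends to 1, while Theorem 3 gives key rates approaching the optimal value $h$.

## VIII. Conclusion

We have shown that a public random permutation reduces general quantum attacks on a linear hash function to i.i.d. attacks, up to $o(n)$ bits. A permutation-invariant linear family therefore has sublinear leakage for all sources of a given min-entropy rate exactly when it does for i.i.d. sources. With linear dual distance and slight shortening, the same condition characterizes strong security.

Because Lemma 5 uses compactness, we obtain neither finite-length bounds nor error exponents. Finding such bounds remains open, as does identifying the letters that minimize $V_{\rm iid}$ for a given code.

## Appendix A: Proof of Lemma 3

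Write $D(\alpha\|\beta)=\operatorname{Tr}\alpha(\ln\alpha-\ln\beta)$. For $s$ in the image of $g$, put $b_s=\sum_{g(x)\ne s}\rho_x$. Then
$$H(g(X)|E)\ln2=-\sum_sD(\sigma-b_s\|\sigma).$$

Let $R_y=(\sigma+y)^{-1/2}$. The derivative of $-D(\sigma-b+y\|\sigma+y)$ in $y$ is $-\ln\det(1-R_ybR_y)-\operatorname{Tr}R_ybR_y$. Expanding and integrating gives
$$D(\sigma-b\|\sigma)=-\operatorname{Tr}b+\sum_{k\ge2}\frac1k\int_0^\infty\operatorname{Tr}(R_ybR_y)^k\,dy .$$
As $0\le b\le\sigma$, the $k$th term lies in $[0,1/(k(k-1))]$. Also $\sum_s\operatorname{Tr}b_s$ is a constant. It therefore suffices to prove uniform continuity, for each $k\ge2$, of
$$\int_0^\infty\operatorname{Tr}M_{x_1}\cdots M_{x_k}\,dy,\qquad M_x=R_y\rho_xR_y.\tag{16}$$

Take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/N,N]$. Put
$$M'_x=R_y\,\rho_x\chi(\rho_x/y)\,R_y,\qquad M''_x=\chi(\sigma/y)M_x'\chi(\sigma/y).$$
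Write $|M|_p^p=\int\|M\|_p^p\,dy$ and $\gamma_\alpha=\alpha/(\alpha+y)$. If $\alpha>0$ and $\operatorname{Tr}\alpha\le1$, then
$$|\gamma_\alpha|_2\le1,\qquad|\gamma_\alpha(1-\chi(\alpha/y))|_2^2\le2/N .$$

Since $R_y(\rho_x+y)^{1/2}$ is a contraction, $|M_x-M'_x|_2^2\le2/N$. Since $M_x'=\gamma_\sigma^{1/2}C\gamma_\sigma^{1/2}$ with $\|C\|\le1$, Hölder's inequality gives $|M'_x-M''_x|_2\le2(2/N)^{1/4}$. All these operators are contractions with $|\cdot|_2\le1$. So replacing every $M_x$ by $M''_x$ changes (16) by $O(kN^{-1/4})$, uniformly in the state.

Now $M''_x=\phi(\sigma/y)\psi(\rho_x/y)\phi(\sigma/y)$, where $\phi(z)=\chi(z)(1+z)^{-1/2}$ and $\psi(z)=z\chi(z)$. Substitute $y=e^s$, and absorb the Jacobian into the first factor by writing $y=\sigma(\sigma/y)^{-1}$. Apart from the leading $\sigma$, each factor has the form $\int\hat F(t)\alpha^{it}e^{-ist}dt$, with $\hat F$ a Schwartz function and $\alpha\in\{\sigma,\rho_x\}$.

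By Fourier inversion, the truncated integral equals
$$\int_{t_1+\dots+t_{3k}=0}\mathcal K(t)\operatorname{Tr}\big(\sigma\,\alpha_1^{it_1}\cdots\alpha_{3k}^{it_{3k}}\big)\,dt,$$
where $\mathcal K$ is integrable and independent of the state. Because the times sum to zero, (1) shows that the product is a word. Moments are bounded and uniformly Lipschitz in the times, so this integral is uniformly continuous for $d_M$. ∎

## Appendix B: Proof of Lemma 4

*(a)* Fix $x$. Let $\alpha$ be the conditional operator on $TE$, let $\beta=\rho_{TE}$, and let $\alpha_0,\beta_0$ be their marginals on $E$. The conditional mutual information, in nats, is the sum over $x$ of the nonnegative terms $D(\alpha\|\beta)-D(\alpha_0\|\beta_0)$. So each term tends to zero.

On Hilbert–Schmidt space, put $\mathcal D(a)=\beta a\alpha^{-1}$ and $\xi=\alpha^{1/2}$. Define $\mathcal D_0$ and $\xi_0$ likewise. The map $V(a\xi_0)=(1\otimes a)\xi$ is an isometry with $V^\dagger\mathcal DV=\mathcal D_0$. Put
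$$z_y=(\mathcal D+y)^{-1}\xi-V(\mathcal D_0+y)^{-1}\xi_0 .$$
Direct expansion gives
$$\langle z_y,(\mathcal D+y)z_y\rangle=\langle\xi,(\mathcal D+y)^{-1}\xi\rangle-\langle\xi_0,(\mathcal D_0+y)^{-1}\xi_0\rangle .$$
Since $D(\alpha\|\beta)=-\langle\xi,(\ln\mathcal D)\xi\rangle$, integration yields
$$\int_0^\infty y\|z_y\|_2^2\,dy\le D(\alpha\|\beta)-D(\alpha_0\|\beta_0)\to0 .$$

Hence $\phi(\mathcal D)\xi-V\phi(\mathcal D_0)\xi_0\to0$ for every $\phi(x)=\int c(y)(x+y)^{-1}dy$ with $c\in C_c(0,\infty)$. The closure of these functions contains all $(x+y)^{-1}$ and their products. By the Stone–Weierstrass theorem, it is $C_0[0,\infty)$.

Moreover, $\langle\xi,\mathcal D\xi\rangle=1$, and $\langle\xi,\mathcal D^{-1}\xi\rangle\le1$ because $\alpha\le\beta$. The same holds for $\mathcal D_0$. The spectral measures are thus tight in $(0,\infty)$, and we may take $\phi(x)=x^{it}$. This gives
$$\big(u_x^{TE}(t)^{-1}-u_x^E(t)^{-1}\big)\alpha^{1/2}\to0 .$$
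Since $\beta\le\alpha/\delta$, the two inverses are $\approx$-equal. Multiplying by $u_x^E(t)$ on the left and $u_x^{TE}(t)$ on the right gives the same for the generators. Telescoping gives it for all words.

*(b)* Apply (a) with $T=X'$. In the block $x'$, it gives $\rho_{xx'}^{it}\rho_{x'}^{-it}\approx u_x(t)$, where we use $\sigma\le\rho_{x'}/\delta$. Write $a=u_x$ and $b=u_{x'}$. Right multiplication by $b(t)$ gives $u_{xx'}(t)\approx a(t)b(t)$. By symmetry, $u_{xx'}(t)\approx b(t)a(t)$. Using (1),
$$a(t+s)b(t+s)\approx u_{xx'}(t)\,\Theta_t(u_{xx'}(s))\approx b(t)\,a(t+s)\,b(t)^{-1}b(t+s).$$
Hence $a(t+s)b(t)\approx b(t)a(t+s)$ for all $s$ and $t$. This extends to inverses and products.

*(c)* The function $z\mapsto z^{1+2it}$ is Lipschitz on $[0,\infty)$. It is therefore Lipschitz on positive operators in Hilbert–Schmidt norm. For $\alpha=\rho_x$ or $\alpha=\sigma$, (F5) gives $\|\alpha^{1/2+it}-\alpha'^{1/2+it}\|_2\to0$, and so $(\alpha^{it}-\alpha'^{it})\alpha^{1/2}\to0$. Since $\sigma\le\alpha/\delta$, we have $\alpha^{it}\approx\alpha'^{it}$. Telescoping completes the proof. ∎
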